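\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\mb}{\mathbf}
\newcommand{\B}{\mathbf{B}}
\newcommand{\Cao}{\mathbf{C}_{ao}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\HH}{\mathcal{H}}

\title{A Short Proof of the One-Step Error Bound for\\ Compressed Predictive States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Compressed predictive state representations (CPSRs) model a partially observable system by regression on randomly projected probability vectors. Their main guarantee, due to Hamilton, Milani Fard and Pineau, turns a generic error bound for scalar compressed regression into a bound for the learned update operator. The original proof truncates a spectral decomposition and then controls the truncated weights and the resulting bias with chi-square deviation inequalities. We show that one application of Jensen's inequality replaces all of these steps. The proof takes about half a page and gives a stronger conclusion: the bias parameter is zero, the squared weight parameter is smaller by at least a factor of the projection dimension, and no eigenvalues appear. We use the regression hypothesis in the form in which the original proof applies it, and we show by example why its printed wording does not suffice.
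\end{abstract}

\section{Introduction}

An agent that cannot observe the state of its environment must summarize its past in order to predict and plan. A predictive state representation (PSR) does this with the probabilities of a set of future events, called tests \citep{Littman2002}. These probabilities evolve linearly, so a model can be learned by linear regression.

\subsection{From Exact to Compressed Models}

When there are many tests, this regression is expensive. \citet{Hamilton2013,Hamilton2014} therefore multiply its inputs and outputs by a random matrix with $d$ rows and learn a $d\times d$ operator. Theorem~1 of \citet{Hamilton2014} bounds the one-step error of this operator, and their analysis of longer predictions builds on it.

Their proof treats each row of the operator as a scalar regression whose weight vector is random. To keep this vector short, they restrict it using the leading eigenvectors of the second-moment matrix of the outputs. The target is then only approximately linear. The norm and the bias are estimated separately, each with an inequality of \citet{Laurent2000}.

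\subsection{A Direct Analysis}

In this work we observe that the exact weight vector already satisfies a better bound than the one claimed for its truncation. After normalization, its squared length is a convex combination of squared standard normal variables, which Jensen's inequality controls in one line. The resulting proof (1) needs no eigendecomposition, truncation or bias estimate, (2) uses only one-dimensional facts about the normal distribution, and (3) improves the parameters of the theorem.

Section~\ref{sec:model} describes the model and the estimator. Section~\ref{sec:theory} states the result, and Section~\ref{sec:discuss} discusses its hypothesis and related work. The entire proof is Appendix~A.1. The other two appendices support the discussion and are not used in the proof.

\section{Compressed Predictive State Representations}\label{sec:model}

This section recalls the setting of \citet[Section~4.2]{Hamilton2014}, with abbreviated notation.

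\subsection{Notation}

As in that work (Section~2.1.1), $\|\cdot\|$ is the Euclidean norm for vectors and the Frobenius norm for matrices. We write $\mb M^\dagger$ for the pseudoinverse of $\mb M$, $\mb M_i$ for its $i$th row, and $\mb M_{-i}$ for the matrix of its remaining rows. For a scalar or vector function $g$ of a history $h\sim\rho$, we set $\|g\|_\rho^2=\E_{h\sim\rho}\|g(h)\|^2$. The standard basis vectors are $\mb e_1,\mb e_2,\dots$.

\subsection{The PSR Model}

Fix a minimal core set of tests $\QQ$, of size $D=|\QQ|$, and an action-observation pair $ao$. Let $\mb x_h=\boldsymbol{\mathcal P}_{\QQ,h}\in\R^D$ list the joint probabilities of the history $h$ and the tests. Let $\mb y_h=\boldsymbol{\mathcal P}_{\QQ,ao,h}$ be the corresponding vector with $ao$ appended to $h$. Both vectors are assumed to have at most $k$ non-zero entries. The PSR operator $\B=\B_{ao}$ satisfies
\begin{equation}\label{eq:linear}
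\mb y_h=\B\mb x_h\qquad\text{for all }h.
\end{equation}
We put $x^2=\|\mb x_h\|_\rho^2$.

\subsection{Compressed Estimation}\label{sec:estimator}

The sample $\HH$ consists of $n$ independent histories $h_t\sim\rho$. For each, independently, the learner observes
\[
\hat{\mb x}_t=\mb x_{h_t}+\Delta_{x,t},\qquad
\hat{\mb y}_t=\mb y_{h_t}+\Delta_{y,t}.
\]
Given $h_t$, the entries of $\Delta_{x,t}$ and $\Delta_{y,t}$ are independent and centred, with variances at most $\sigma_x^2$ and $\sigma_y^2$ respectively. Zero probabilities are observed exactly, so each vector has at most $k$ noisy entries. The observations form the columns of $\hat{\mb X},\hat{\mb Y}\in\R^{D\times n}$.

Let $d\le D$ be the compressed dimension, and let $\bPhi\in\R^{d\times D}$ have i.i.d.\ $\mathcal N(0,1/d)$ entries, independent of the data. The compressed operator $\Cao\in\R^{d\times d}$ has zero diagonal, and the off-diagonal entries of its $i$th row are
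\[
\mb u_i=\bPhi_i\hat{\mb Y}\,(\bPhi_{-i}\hat{\mb X})^\dagger .
\]
Thus the $i$th coordinate of the error $\Cao\bPhi\mb x_h-\bPhi\mb y_h$ is
\begin{equation}\label{eq:row}
E_i(h)=\mb u_i\bPhi_{-i}\mb x_h-\bPhi_i\mb y_h .
\end{equation}
For $d=1$, a regression with no features is understood to return zero.

\section{Theoretical Analysis of the Compressed Operator}\label{sec:theory}

We first state the hypothesis on scalar regression and then give the bound for the operator.

\subsection{Preliminaries}

The theorem of \citet{Hamilton2014} is a reduction. It takes as given an error bound $\epsilon$ for compressed ordinary least squares (COLS) and expresses its conclusion through $\epsilon$. We record this hypothesis as it is applied in their Appendix~A.1.

\begin{assumption}[Generic COLS bound]\label{ass:cols}
The function $\epsilon$ has the following property. Let $(h_t,\hat{\mb x}_t,\eta_t)_{t\le n}$ be i.i.d., with $(h_t,\hat{\mb x}_t)$ distributed as in Section~\ref{sec:estimator}, $\E[\eta_t\mid h_t]=0$ and $\E[\eta_t^2\mid h_t]\le\sigma^2$. Let $\mb z$ be the row vector of responses
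\[
z_t=\mb v^\top\hat{\mb x}_t+\beta(\mb x_{h_t})+\eta_t,
\qquad\text{where }\|\mb v\|^2\le w^2\text{ and }\|\beta(\mb x_h)\|_\rho^2\le b^2 .
\]
Let $\bPsi\in\R^{(d-1)\times D}$ have i.i.d.\ $\mathcal N(0,1/d)$ entries, independent of the sample. Then for each $\delta'\in(0,1)$, with probability at least $1-\delta'$,
\[
\big\|\mb z(\bPsi\hat{\mb X})^\dagger\bPsi\mb x_h-\mb v^\top\mb x_h-\beta(\mb x_h)\big\|_\rho
\le\epsilon(n,D,d,w^2,x^2,b^2,\sigma^2,\delta').
\]
\end{assumption}

The original text introduces $\epsilon$ for exact inputs and $d$ projected features. Its proof then applies $\epsilon$ to noisy inputs and $d-1$ features, with upper bounds as arguments, as written above. Section~\ref{sec:form} shows that the theorem needs this reading. Our proof invokes the assumption on the same regressions as the original proof, and only with $\beta=0$.

\subsection{Error of a Single Update}

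\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{ass:cols} holds, and let $\delta\in(0,1)$. Take any
\begin{equation}\label{eq:params}
w^2\ge w_0^2:=\frac{4\|\B\|^2\ln(4d/\delta)}{d}
\quad\text{and}\quad b^2\ge0,
\qquad\text{and set}\quad
\sigma_\eta^2=\frac{4k\ln(4D/\delta)}{d}\,\sigma_y^2+w^2\sigma_x^2 .
\end{equation}
Then, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\|\Cao\bPhi\mb x_h-\bPhi\mb y_h\|_\rho
\le\sqrt d\;\epsilon\big(n,D,d,w^2,x^2,b^2,\sigma_\eta^2,\delta/(4d)\big).
\end{equation}
\end{theorem}

Appendix~A.1 gives the proof. Conditionally on $\bPhi_i$, row $i$ is a COLS problem with the exactly linear target $\bPhi_i\B\mb x_h$. It therefore suffices to bound the length of $\bPhi_i\B$ and the largest entry of $\bPhi_i$.

The original theorem is a special case.

\begin{corollary}[Theorem~1 of \citealp{Hamilton2014}]\label{cor:original}
Suppose Assumption~\ref{ass:cols} holds. Let $\sigma_1^2\ge\dots\ge\sigma_D^2$ be the eigenvalues of $\E_\rho[\mb y_h\mb y_h^\top]$, let $1\le m\le D$ satisfy $\sigma_m^2\le1$, and put $\nu=\sum_{j>m}\sigma_j^2$. Then \eqref{eq:main} holds with probability at least $1-\delta$ for
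\[
w^2=\|\B\|^2\big(m+4\sqrt m\ln(4d/\delta)\big),\qquad
b^2=\nu+4\sqrt\nu\ln(4d/\delta),
\]
and $\sigma_\eta^2$ as in \eqref{eq:params}.
\end{corollary}

Indeed, $m\ge1$ gives $w^2\ge4\|\B\|^2\ln(4d/\delta)=d\,w_0^2\ge w_0^2$, and $b^2\ge0$.

Choosing instead $w=w_0$ and $b=0$ has two consequences. First, the guarantee does not depend on how quickly the eigenvalues decay. Second, the factor $d$ gained in $w^2$ offsets the leading $\sqrt d$ in \eqref{eq:main}. Known COLS bounds for exact inputs contain a projection term of order $wx/\sqrt d$, up to sparsity and logarithmic factors \citep{Maillard2009,Fard2013}. With the parameters of Corollary~\ref{cor:original}, such a term contributes at least order $\|\B\|x$ to \eqref{eq:main}, however large $d$ is. With $w=w_0$ it contributes order $\|\B\|x\sqrt{\ln(4d/\delta)/d}$.

\section{Discussion}\label{sec:discuss}

We now examine two conventions behind the statement and relate the argument to earlier work.

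\subsection{The Form of the Regression Hypothesis}\label{sec:form}

Assumption~\ref{ass:cols} concerns only the input distribution at hand, so $\epsilon$ may depend on that distribution.\footnote{Some dependence is unavoidable: a bound valid for all input distributions is infinite whenever $\sigma,x>0$, even with exact inputs. Take Gaussian response noise and inputs $s\mb e_1$, where $s=\tau$ with probability $1-p$ and otherwise $s$ has the value that makes $\E s^2=x^2$. With probability at least $1-np$ all training inputs equal $\tau\mb e_1$. The error is then $x|\bar\eta|/\tau$, where $\bar\eta$ is the mean noise. Now let $p,\tau\to0$.} It differs from the printed hypothesis in allowing noisy inputs and in using $d-1$ features. Neither difference can be dropped.

\begin{proposition}\label{prop:needed}
Let $2\le d<D$. In the model of Section~\ref{sec:model}, the conclusion of Corollary~\ref{cor:original} can fail if the bound in Assumption~\ref{ass:cols} is required only
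\begin{enumerate}
\item[(a)] for regression on the exact inputs $\mb x_{h_t}$, even with both $d-1$ and $d$ features; or
\item[(b)] for regression with $d$ features, even when $\sigma_x=\sigma_y=0$.
\end{enumerate}
\end{proposition}

The examples are in Appendix~A.2. Part (a) is an instance of the classical attenuation bias of regression with noisy inputs \citep{Fuller1987}.

\subsection{The Choice of Matrix Norm}

The deduction of Corollary~\ref{cor:original} uses the fact that $\|\B\|$ is the Frobenius norm, as \citet{Hamilton2014} define it. One could also ask for the corollary with the operator norm of $\B$. For that different statement their spectral truncation is useful. Appendix~A.3 shows how to add it to our proof when $d\ge2$.

\subsection{Related Work}

The estimator, the reduction to one regression per row, and the merging of input and output noise into one term are due to \citet{Hamilton2013,Hamilton2014}. So is the use of the largest entry of $\bPhi$ to control the sparse output noise. To our recollection, their conference version already works with the untruncated weights $\bPhi_i\B$, and we claim no novelty for that choice. \citet{Hsu2009} likewise note that compressing the outputs preserves an exact linear predictor.

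The convexity estimate we use is a standard device for sums of sub-exponential variables. Sharper tail bounds for Gaussian quadratic forms are given by \citet{Laurent2000} and \citet{Hsu2012}. Our contribution is to show that the elementary estimate, applied to the exact weights, yields the full journal theorem with better parameters.

Bounds for scalar compressed regression, which play the role of $\epsilon$, have been studied by \citet{Maillard2009}, \citet{Fard2013}, \citet{Kaban2014} and \citet{Slawski2018}. The proof uses none of these results.

\subsection{Future Directions}

Theorem~\ref{thm:main} becomes a numerical guarantee once $\epsilon$ is specified. It would be useful to have sharp choices of $\epsilon$ for sparse noisy inputs. The example for Proposition~\ref{prop:needed}(a) shows that these must, in general, include a contribution from the input noise that does not vanish as $n$ grows.

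\appendix
\section*{Appendix A.}

\subsection*{A.1 Proof of Theorem~\ref{thm:main}}

\begin{proof}
We use two facts about a standard normal variable $\xi$: $\E e^{\xi^2/4}=\sqrt2$, and $\PP(\xi^2>s)\le2e^{-s/2}$. Fix a row $i$, and write $\bphi=\bPhi_i^\top$ and $\mb v=\B^\top\bphi$.

Suppose $\B\ne\mb 0$, and let $p_j=\|\B\mb e_j\|^2/\|\B\|^2$, so that $\sum_jp_j=1$. The entry $v_j=\bphi^\top\B\mb e_j$ is centred normal with variance $p_j\|\B\|^2/d$. Hence $d\|\mb v\|^2/\|\B\|^2=\sum_jp_j\xi_j^2$ for some standard normal $\xi_j$, not necessarily independent. By Jensen's inequality,
\[
\E\exp\Big(\frac{d\|\mb v\|^2}{4\|\B\|^2}\Big)\le\sum_jp_j\,\E e^{\xi_j^2/4}=\sqrt2 .
\]
Since $w^2\ge w_0^2$, Markov's inequality gives the first bound below, which is trivial if $\B=\mb 0$. The second is a union bound over the $D\ge d$ entries of $\bphi$:
\begin{equation}\label{eq:bad}
\PP\big(\|\mb v\|^2>w^2\big)\le\frac{\sqrt2\,\delta}{4d},
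\qquad
\PP\Big(\max_j\phi_j^2>\frac{4\ln(4D/\delta)}{d}\Big)\le2D\Big(\frac{\delta}{4D}\Big)^2\le\frac{\delta}{8d}.
\end{equation}

Condition on a value of $\bphi$ for which neither event occurs. The data and $\bPhi_{-i}$ remain independent, with unchanged distributions. By \eqref{eq:linear}, the target of row $i$ is $\bphi^\top\mb y_h=\mb v^\top\mb x_h$, and its responses are
\[
\bphi^\top\hat{\mb y}_t=\mb v^\top\hat{\mb x}_t+\eta_t,
\qquad
\eta_t=\bphi^\top\Delta_{y,t}-\mb v^\top\Delta_{x,t}.
\]
Given $h_t$, the noise $\eta_t$ is centred and has variance at most $k\sigma_y^2\max_j\phi_j^2+\|\mb v\|^2\sigma_x^2\le\sigma_\eta^2$. Apply Assumption~\ref{ass:cols} with $\bPsi=\bPhi_{-i}$ and $\beta=0$. Except with conditional probability $\delta/(4d)$, the row error \eqref{eq:row} satisfies
\begin{equation}\label{eq:rowbound}
\|E_i\|_\rho\le\epsilon\big(n,D,d,w^2,x^2,b^2,\sigma_\eta^2,\delta/(4d)\big).
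\end{equation}

Altogether, \eqref{eq:rowbound} fails with probability at most $\big(\frac{\sqrt2}{4}+\frac18+\frac14\big)\frac{\delta}{d}<\frac{\delta}{d}$. So it holds for all $d$ rows with probability at least $1-\delta$. The square of the left side of \eqref{eq:main} is $\sum_i\|E_i\|_\rho^2$, and the theorem follows.
\end{proof}

\subsection*{A.2 Proof of Proposition~\ref{prop:needed}}

\begin{proof}
Take $r=1$ for (a) and $r=d$ for (b). Let there be $D$ equally likely histories, with inputs $\mb e_1,\dots,\mb e_r,\tau\mb e_{r+1},\dots,\tau\mb e_D$, where $\tau>0$. Let $\B$ project onto the first $r$ coordinates. With $k=1$ and $m=r$ we have $\sigma_m^2=1/D$ and $b^2=0$. We show that the right side of \eqref{eq:main} can be made arbitrarily small, while the left side is bounded below by an almost surely positive function of $\bPhi$ alone.

For the right side, consider COLS on exact inputs, with $\beta=0$ and a Gaussian $\bPsi$ having between $r$ and $d$ rows. Let $\mb A$ consist of the first $r$ columns of $\bPsi$; it has rank $r$ almost surely. The vector $\bPsi^\top(\mb A^\top)^\dagger(v_1,\dots,v_r)^\top$ lies in the row space of $\bPsi$ and agrees with $\mb v$ in its first $r$ coordinates. It therefore predicts $\mb v^\top\mb x_h$ to within $\tau w(1+\|\bPsi\|\|\mb A^\dagger\|)$ at every history. The fitted values are the image of the responses under an orthogonal projection $\boldsymbol\Pi$ of rank at most $d$, determined by $\bPsi$ and the inputs. So the root mean square error over the training inputs is at most
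\[
\tau w(1+\|\bPsi\|\|\mb A^\dagger\|)+\|\boldsymbol\Pi\boldsymbol\eta\|/\sqrt n,
\qquad\text{where }\E\|\boldsymbol\Pi\boldsymbol\eta\|^2\le d\sigma^2 .
\]
With probability tending to one as $n\to\infty$, every history has empirical frequency at least $1/(2D)$. The error in $\|\cdot\|_\rho$ is then at most $\sqrt2$ times the displayed bound. These estimates are uniform over $\mb v$ and the noise distribution. Thus, for fixed $w,\sigma,\delta'$ and $b=0$, the weakened hypotheses allow $\epsilon\to0$ as $\tau\to0$ and $n\to\infty$.

For the left side in (a), let $\Delta_x=\pm\mb e_1$ with equal probabilities when $\mb x_h=\mb e_1$, and let all other noise vanish. Let $\mb a^\top\mb x$ be the function fitted in row $i$. Training points with input zero do not affect it. Of the others, some number $N$ have input $2\mb e_1$ and response $\Phi_{i1}$, and the rest have response zero. If $N=0$ then $\mb a=\mb 0$. Otherwise $N(2a_1)^2\le N\Phi_{i1}^2$, since an orthogonal projection does not increase length. In both cases $|a_1-\Phi_{i1}|\ge|\Phi_{i1}|/2$, so the left side of \eqref{eq:main} is at least $\|\bPhi\mb e_1\|/(2\sqrt D)$.

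For the left side in (b), let all noise vanish. Let $\mb G$ consist of the first $d$ columns of $\bPhi$, and let $s$ be its least singular value, which is positive almost surely. Since $\Cao$ has zero diagonal, $\|\Cao-\mb I\|\ge\sqrt d$. The left side of \eqref{eq:main} is therefore at least $\|(\Cao-\mb I)\mb G\|/\sqrt D\ge s\sqrt{d/D}$.
\end{proof}

\subsection*{A.3 Proof of the Operator-Norm Variant}

We show that for $d\ge2$, Corollary~\ref{cor:original} also holds with $\|\B\|_{\rm op}$ in place of $\|\B\|$.

\begin{proof}
Put $L=\ln(4d/\delta)$. For independent standard normal $\xi_j$ and $p_j\in[0,1]$, Jensen's inequality gives $\E e^{p_j\xi_j^2/4}\le2^{p_j/2}\le e^{p_j/2}$. By Markov's inequality,
\begin{equation}\label{eq:indep}
\PP\Big(\sum_jp_j\xi_j^2>2\sum_jp_j+4L\Big)\le\frac{\delta}{4d}.
\end{equation}
Following \citet{Hamilton2014}, let $\mb P$ project onto the first $m$ eigenvectors of $\E_\rho[\mb y_h\mb y_h^\top]$. In Appendix~A.1, take $\mb v=\B^\top\mb P\bphi$ and $\beta(\mb x)=\bphi^\top(\mb I-\mb P)\B\mb x$, so that $\bphi^\top\mb y_h=\mb v^\top\mb x_h+\beta(\mb x_h)$. If $\xi_j$ are the coordinates of $\sqrt d\,\bphi$ in the eigenbasis, then
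\[
\|\mb v\|^2\le\frac{\|\B\|_{\rm op}^2}{d}\sum_{j\le m}\xi_j^2,
\qquad
\|\beta(\mb x_h)\|_\rho^2=\frac1d\sum_{j>m}\sigma_j^2\xi_j^2 .
\]
Apply \eqref{eq:indep} to the first sum with $p_j=1$. The second sum vanishes if $\nu=0$. Otherwise apply \eqref{eq:indep} with $p_j=\sigma_j^2/\sqrt\nu$, which is allowed because $\sigma_j^2\le\min(1,\nu)\le\sqrt\nu$ for $j>m$. As $d\ge2$, we obtain
\[
\|\mb v\|^2\le\|\B\|_{\rm op}^2(m+2L)\le w^2,
\qquad
\|\beta(\mb x_h)\|_\rho^2\le\nu+2\sqrt\nu L\le b^2,
\]
each except with probability $\delta/(4d)$. These replace the first bound in \eqref{eq:bad}. The rest of Appendix~A.1 applies with this $\beta$, and each row fails with probability at most $7\delta/(8d)$.
\end{proof}

\end{document}
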